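# Strong local optimality of discontinuous extremals on time scales *via* coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong local minima of optimal control problems on an arbitrary compact time scale, with equality endpoint constraints and uniformly bounded closed control sets. The reference control may switch at finitely many dense points, near which the data are smooth in time and the control set is constant. For a given normal multiplier, we prove that three conditions imply strong local minimality, with quadratic growth in an order adapted to the switchings. They are a Weierstrass condition relaxed by a multiple of the graininess, a comparison of controls with equal velocities at right-scattered points, and the coercivity of a second variation with jump terms. No controllability or regressivity is needed. Under a controllability hypothesis and a pointwise epi-differentiability hypothesis, the conditions are also necessary for this growth and determine its best constant. The jump terms contain a coefficient which is absent in continuous time. The continuous time jump term remains correct when the graininess is $o(|t-\theta|)$ at the switching points $\theta$, and it yields a false criterion at every other dense point.

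**Mathematics Subject Classification.** 49K15, 34N05, 49J52.

**Keywords and phrases.** Time scale, strong local minimum, broken extremal, second variation, coercivity, Weierstrass condition.

## 1. Introduction

Let $\mathbb T\subset\mathbb R$ be a compact set with $a:=\min\mathbb T<b:=\max\mathbb T$, forward jump $\sigma$, and graininess $\mu(t):=\sigma(t)-t$. We study the problem

$$\text{minimize}\quad J(x,u):=K(x(a),x(b))+\int_a^b L(t,x(t),u(t))\,\Delta t \tag{C}$$

over absolutely continuous states $x:\mathbb T\to\mathbb R^n$ and measurable controls $u$ such that

$$x^\Delta(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\subset\mathbb R^m\quad\text{a.e.},\tag{1.1}$$

$$\varphi(x(a),x(b))=0\in\mathbb R^r.\tag{1.2}$$

A pair $z=(x,u)$ satisfying (1.1) is a *process*. It is *feasible* if (1.2) also holds. A feasible process $\hat z=(\hat x,\hat u)$ is a *strong local minimum* if it minimizes $J$ among the feasible processes with small $\|x-\hat x\|_\infty$. For a *weak* local minimum, $\|u-\hat u\|_\infty$ must be small as well.

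Šimon Hilscher and Zeidan [19, Thm. 3.3] treated control constraints $\psi(t,u)=0$. Extending [9], they showed that a coercive second variation yields a strict weak local minimum, provided that the linearized system is controllable and regressive. General constraints $u(t)\in U$ were left open in [19, Sect. 5]. Other work on time scales includes maximum principles [6, 10], a Weierstrass necessary condition [12], Hamilton–Jacobi theory [18], and a transformation of joint endpoints [20]. We know of no second order characterization of strong minima on general time scales.

In continuous time, quadratic growth for bounded strong minima is studied in [4, 5]. Jumps of $\hat u$ cause a special difficulty: the Hamiltonian has two minimizers at a jump, and growth in $L^2$ is lost. Osmolovskii resolved this by a weaker growth order and a second variation with a term $\frac12D\xi^2$, where $\xi$ is the shift of the switching time [13–15]. See also [1, 2, 16].

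Our first aim is a criterion for strong minima which allows such jumps on any time scale (Thm. 3.3). Its sufficiency part applies to measurable, uniformly bounded, closed sets $U(t)$, without controllability or regressivity. Near the finitely many switching points we require smooth data and a constant control set. The criterion is necessary for quadratic growth, and gives the exact constant, under two further hypotheses. Both hold under the assumptions of [19]. As a special case we recover [19, Thm. 3.3] without controllability or regressivity, and with any growth constant below $\alpha/2$ in place of $\alpha/16$ (Cor. 4.3).

Our second aim is to determine how the time scale affects the jump term. The term becomes $D\pi+\beta\nu$. Here $\pi$ and $\nu$ are moments determined by the fine structure of $\mathbb T$, and $\beta$ is half the jump of $H_t+H_xf$. Osmolovskii's condition is recovered if $\mu(t)=o(|t-\theta|)$ at each switching point $\theta$ (Prop. 4.1). At any other dense point that condition fails to be sufficient (Ex. 4.2).

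The growth order, the coefficient $D$, and the form $Q$ below are adapted from [13–15]. The separation of small and large control variations follows the decomposition principle of [4, 5]. Second subderivatives are taken from [17]; for their use in control see [7, 11].

Section 2 contains the assumptions and a basic expansion. Section 3 presents the main theorem, Section 4 its applications, and Section 5 concluding remarks. Four lemmas are proved in Appendix A.

## 2. Extremals with switching points

Integrals and null sets refer to the Lebesgue $\Delta$-measure on $[a,b)_{\mathbb T}:=[a,b)\cap\mathbb T$, written $|A|$; see [6, Sect. 2.1]. It equals Lebesgue measure on the set $\mathbb T_d$ of right-dense points. Each point $t$ of the countable set $\mathbb T_s$ of right-scattered points has mass $\mu(t)$. In particular,

$$\mu(t)\le |A|\quad\text{for }t\in A.\tag{2.1}$$

The letter $C$ denotes constants whose value may change.

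Fix a feasible process $\hat z$ and a finite, possibly empty, set $\Theta\subset(a,b)\cap\mathbb T$. We assume throughout:

**(A1)** The multifunction $U$ is measurable and closed-valued, and $\hat u(t)\in U(t)\subset\bar B_R(\hat u(t))$ for some $R>0$. The maps $K,\varphi$ are $C^2$ near $(\hat x(a),\hat x(b))$. The maps $f,L$ are measurable in $t$ and, for some $\varepsilon>0$, twice differentiable in $(x,u)$ near $\bar B_\varepsilon(\hat x(t))\times\bar B_R(\hat u(t))$. On this set they and their first two derivatives are bounded uniformly in $t$. Their second derivatives are continuous at $(\hat x(t),\hat u(t))$.

**(A2)** Each $\theta\in\Theta$ is dense, that is, left-dense and right-dense, and $\hat u$ has one-sided limits $u_\theta^-\ne u_\theta^+$ there. The set $U(t)$ is constant for $t$ near $\theta$. The maps $f,L$ extend to $C^2$ functions of $(t,x,u)$ near the points $(\theta,\hat x(\theta),u_\theta^\pm)\in\mathbb R^{1+n+m}$.

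Let $H(t,x,u,p):=p^Tf+L$ and $M:=\nabla\varphi(\hat x(a),\hat x(b))$. We fix $\hat\gamma\in\mathbb R^r$ and an absolutely continuous $\hat p$ with

$$-\hat p^\Delta=\hat H_x^T,\qquad \begin{pmatrix}-\hat p(a)\\ \hat p(b)\end{pmatrix}=\nabla K^T(\hat x(a),\hat x(b))+M^T\hat\gamma.\tag{2.2}$$

A hat on the data means evaluation at $(t,\hat x(t),\hat u(t),\hat p^\sigma(t))$. Put $\mathcal A:=\hat f_x$, $\mathcal B:=\hat f_u$, $\Gamma:=\nabla^2(K+\hat\gamma^T\varphi)(\hat x(a),\hat x(b))$, and

$$\begin{aligned}
\delta f(t,w)&:=f(t,\hat x(t),w)-\hat f(t),\\
E(t,w)&:=H(t,\hat x(t),w,\hat p^\sigma(t))-\hat H(t),\\
E_x(t,w)&:=H_x(t,\hat x(t),w,\hat p^\sigma(t))-\hat H_x(t).
\end{aligned}$$

At $\theta\in\Theta$, a superscript $\pm$ means evaluation at $(\theta,\hat x(\theta),u_\theta^\pm,\hat p(\theta))$, and $[g]_\theta:=g^+-g^-$. Define

$$D_\theta:=H_x^-f^+-H_x^+f^--[H_t]_\theta,\qquad \beta_\theta:=\tfrac12[H_t+H_xf]_\theta.\tag{2.3}$$

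Fix $\delta_0>0$ such that the sets $I_\theta:=\{t\in[a,b)_{\mathbb T}:0<|t-\theta|<\delta_0\}$ are disjoint. On $I_\theta$ put

$$d(t):=|t+\tfrac12\mu(t)-\theta|,\qquad \check u(t):=\begin{cases}u_\theta^+,&t<\theta,\\ u_\theta^-,&t>\theta.\end{cases}$$

Then $\mu(t)\le2d(t)$ and $|t-\theta|\le2d(t)$, and $d(t)\to0$ as $t\to\theta$. For measurable $A\subset I_\theta$ set

$$\xi(A):=\int_A\operatorname{sgn}(t-\theta)\,\Delta t,\quad \pi(A):=\int_Ad(t)\,\Delta t,\quad \nu(A):=\int_A\operatorname{sgn}(t-\theta)\,\mu(t)\,\Delta t.$$

Note that $\pi(A)=\int_{\tilde A}|s-\theta|\,ds$, where $\tilde A:=\bigcup_{t\in A}[t,\sigma(t)]$. If $A^+$ and $A^-$ are the parts of $A$ to the right and left of $\theta$, it follows that

$$\pi(A^\pm)\ge\tfrac12|A^\pm|^2,\qquad |A|^2\le4\pi(A),\qquad|\nu(A)|\le2\pi(A).\tag{2.4}$$

We measure growth by

$$\mathcal G(z):=|x(a)-\hat x(a)|^2+\int_a^bG(t,u(t))\,\Delta t,$$

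where

$$G(t,w):=\begin{cases}\min\{|w-\hat u(t)|^2,\ |w-\check u(t)|^2+d(t)\},&t\in\bigcup_\theta I_\theta,\\ |w-\hat u(t)|^2,&\text{otherwise.}\end{cases}$$

For $\Theta=\emptyset$ this is the usual $L^2$ order. In general, the Cauchy–Schwarz inequality on the set where $G=|u-\hat u|^2$, and (2.4) on its complement, give

$$\ell(z):=|x(a)-\hat x(a)|+\|u-\hat u\|_1\le C\,\mathcal G(z)^{1/2}.\tag{2.5}$$

For a process $z$ write $\varphi(z):=\varphi(x(a),x(b))$ and $\mathcal L(z):=J(z)-J(\hat z)+\hat\gamma^T\varphi(z)$. Let $\zeta$ solve

$$\zeta^\Delta=\mathcal A\zeta+\delta f(t,u),\qquad\zeta(a)=x(a)-\hat x(a).$$

With $\partial\zeta:=(\zeta(a),\zeta(b))\in\mathbb R^{2n}$, put

$$\mathcal Q(z):=\tfrac12\partial\zeta^T\Gamma\,\partial\zeta+\int_a^b\big\{\tfrac12\zeta^T\hat H_{xx}\zeta+E_x(t,u)\zeta\big\}\Delta t.$$

**Lemma 2.1.** *An initial state and a control with small $\ell$ generate a unique process. Its state depends continuously on $(x(a),u)\in\mathbb R^n\times L^1$. For processes with $x$ uniformly near $\hat x$,*

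$$\|x-\hat x\|_\infty\le C\ell(z),\qquad \mathcal L(z)=\int_a^bE(t,u)\,\Delta t+O(\|x-\hat x\|_\infty).\tag{2.6}$$

*As $\ell=\ell(z)\to0$,*

$$\varphi(z)=M\partial\zeta+O(\ell^2),\qquad \mathcal L(z)=\int_a^bE(t,u)\,\Delta t+\mathcal Q(z)+o(\ell^2).\tag{2.7}$$

*Moreover,*

$$|\mathcal Q(z)-\mathcal Q(z')|\le C\,(\ell(z)+\ell(z'))\,\big(|x(a)-x'(a)|+\|u-u'\|_1\big).\tag{2.8}$$

*Proof.* Compose $f$ with the projection of $x$ onto $\bar B_\varepsilon(\hat x(t))$ and apply Picard iteration forward in time, which needs no regressivity. Gronwall's inequality gives continuous dependence and the first estimate in (2.6). Hence the projection is inactive for small $\ell$.

With $X:=x-\hat x$ we have
$$X^\Delta=\mathcal AX+\delta f(t,u)+O(|X|^2+|X||u-\hat u|).$$
Thus $\|X-\zeta\|_\infty=O(\ell^2)$, which gives the expansion of $\varphi$.

Integration by parts and (2.2) yield
$$\mathcal L(z)=\tfrac12\partial X^T\Gamma\,\partial X+o(|\partial X|^2)+\int_a^b\{H(t,x,u,\hat p^\sigma)-\hat H-\hat H_xX\}\,\Delta t.$$
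The integrand equals $E(t,u)+E_x(t,u)X+\frac12X^TH_{xx}(t,x',u,\hat p^\sigma)X$ with $x'$ between $\hat x$ and $x$. This proves (2.6). The difference between the last term and $\frac12X^T\hat H_{xx}X$, divided by $\ell^2$, is bounded and tends to zero in measure as $\ell\to0$. This proves (2.7). Finally, (2.8) holds because $\delta f$ and $E_x$ are uniformly Lipschitz in $w$ and vanish at $\hat u(t)$. ∎

We use two known results of measure theory.

**Proposition 2.2** (Fatou's lemma in several dimensions [3]). *Let $F_k$ be integrable $\mathbb R^N$-valued functions on a finite measure space. Suppose that their negative parts are uniformly integrable and that $\lim\int F_k$ exists. Then there is an integrable $F$ such that $F(t)$ is a cluster point of $(F_k(t))$ a.e. and $\int F\le\lim\int F_k$ componentwise.*

**Proposition 2.3** (Lyapunov's theorem in chain form; see [8]). *For an integrable $F:\mathbb T_d\to\mathbb R^N$ there are increasing measurable sets $Y(\lambda)\subset\mathbb T_d$, $\lambda\in[0,1]$, with $\int_{Y(\lambda)}F=\lambda\int_{\mathbb T_d}F$.*

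## 3. Strong optimality *via* coercivity

In this section we define the second variation and prove the main result. Let $e_\tau(t,v):=\tau^{-2}E(t,\hat u(t)+\tau v)$ if $\hat u(t)+\tau v\in U(t)$, and $e_\tau(t,v):=+\infty$ otherwise. Put

$$e(t,v):=\liminf_{\tau\downarrow0,\ v'\to v}e_\tau(t,v').$$

This function is jointly measurable, since the lower limit can be computed using rational $\tau$ and a countable dense family of measurable selections of $U$.

A *direction* is a triple $h=(\eta_0,v,\xi)\in\mathbb R^n\times L^2\times\mathbb R^\Theta$. It is *admissible* if the positive part of $e(t,v(t))$ is integrable. Its state $\eta$ is the solution of

$$\eta(t)=\eta_0+\int_a^t(\mathcal A\eta+\mathcal Bv)\,\Delta s-\sum_{\theta<t}\xi_\theta[f]_\theta.\tag{3.1}$$

We set $\mathcal Mh:=M\partial\eta$ and

$$Q(h):=\tfrac12\partial\eta^T\Gamma\,\partial\eta+\int_a^b\big\{\tfrac12\eta^T\hat H_{xx}\eta+\eta^T\hat H_{xu}v\big\}\Delta t-\sum_\theta\xi_\theta[H_x]_\theta\big(\eta(\theta)-\tfrac12\xi_\theta[f]_\theta\big).$$

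By the Arzelà–Ascoli theorem, weak convergence of $v$ in $L^2$ implies uniform convergence of $\eta$. Hence $Q$ is weakly sequentially continuous.

We say that measurable sets $A_{\theta,k}\subset I_\theta$ *shrink* if $\sup_{t\in A_{\theta,k}}|t-\theta|\to0$; empty sets are allowed. We write $A_k:=\bigcup_\theta A_{\theta,k}$.

**Definition 3.1.** The *switching cone* $\mathcal S$ consists of all finite limits

$$(\xi_\theta,\pi_\theta,\nu_\theta)_{\theta\in\Theta}=\lim_{k\to\infty}\Big(\frac{\xi(A_{\theta,k})}{\tau_k},\frac{\pi(A_{\theta,k})}{\tau_k^2},\frac{\nu(A_{\theta,k})}{\tau_k^2}\Big)_{\theta\in\Theta}\tag{3.2}$$

with $0<\tau_k\to0$ and shrinking sets $A_{\theta,k}$. It depends only on $\mathbb T$ and $\Theta$. A *critical variation* is a triple $(h,\pi,\nu)$ with $h$ admissible, $\mathcal Mh=0$, and $(\xi,\pi,\nu)\in\mathcal S$. Its *second variation* is

$$\Omega(h,\pi,\nu):=Q(h)+\int_a^be(t,v(t))\,\Delta t+\sum_\theta(D_\theta\pi_\theta+\beta_\theta\nu_\theta).$$

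**Definition 3.2.** Each of the following constants is the supremum, in $[-\infty,\infty]$, of the real numbers $\alpha$ with the stated property.

- The *growth constant* $\kappa$: there is $\delta>0$ such that $J(z)-J(\hat z)\ge\alpha\,\mathcal G(z)$ for all feasible $z$ with $\|x-\hat x\|_\infty<\delta$.
- The *Weierstrass constant* $\kappa_W$: there is $C\ge0$ such that
$$E(t,w)\ge\alpha\,G(t,w)-C\mu(t)|w-\hat u(t)|^2\quad\text{for a.e. }t\text{ and all }w\in U(t).\tag{3.3}$$
- The *fibre constant* $\kappa_F$: $E(t,w)\ge\alpha\,G(t,w)$ whenever $t\in\mathbb T_s$, $w\in U(t)$, and $\delta f(t,w)=0$.
- The *coercivity constant* $\kappa_\Omega$: every critical variation satisfies
$$\Omega(h,\pi,\nu)\ge\alpha\Big(|\eta_0|^2+\|v\|_2^2+\sum_\theta\pi_\theta\Big).$$

Two further hypotheses are used only for necessity. A vector $v$ *slides at* $t$ if there is a continuous map $\Psi(s,w)\in U(t)$, defined for small $s\ge0$ and for $w\in U(t)$ near $\hat u(t)$, such that

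$$|\Psi(s,w)-w-sv|\le Cs\,(s+|w-\hat u(t)|).\tag{3.4}$$

An admissible direction is *correcting* if it has the following two properties.

- The vector $v(t)$ vanishes at all but finitely many $t\in\mathbb T_s$ and slides at the others.
- If $\xi_\theta\ne0$, then $\theta$ is a Lebesgue density point of $\mathbb T$ and $E(t,\check u(t))\le Cd(t)$ a.e. near $\theta$.

**(A3)** For a.e. $t$, the functions $e_\tau(t,\cdot)$ epi-converge as $\tau\downarrow0$. That is, for every $v$ and every real $y\ge e(t,v)$ there are $v_\tau\to v$ with $\limsup e_\tau(t,v_\tau)\le y$.

**(A4)** There are correcting directions $h^1,\dots,h^{j_0}$ such that every vector in $\mathbb R^r$ is a nonnegative combination of the vectors $\mathcal Mh^j$.

**Theorem 3.3** (Strong optimality for problem (C)). *Assume* (A1), (A2), *and* (2.2).

(i) *If $\kappa_W>0$, then $\kappa\ge\min\{\kappa_W,\kappa_F,\kappa_\Omega\}$. In particular, if these three constants are positive, then $\hat z$ is a strict strong local minimum. In that case there are $\alpha,\alpha_1,\delta>0$ such that*

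$$J(z)-J(\hat z)\ge\alpha\,\mathcal G(z)\ge\alpha_1\big(\|x-\hat x\|_\infty^2+\|u-\hat u\|_1^2\big)$$

*for all feasible $z$ with $\|x-\hat x\|_\infty<\delta$.*

(ii) *Assume also* (A3) *and* (A4). *Then $\kappa>0$ if and only if $\kappa_W$, $\kappa_F$, and $\kappa_\Omega$ are positive. Moreover, whenever $\kappa_W>0$,*

$$\kappa=\min\{\kappa_W,\kappa_F,\kappa_\Omega\}.$$

**Remark 3.4.**

(i) Hypothesis (A3) holds if each $U(t)$ is semialgebraic, with no uniformity in $t$. Indeed, replacing $E(t,\cdot)$ by its second order Taylor polynomial changes $e_\tau$ by $o(1)$ on bounded sets. The distance from a fixed point to the resulting epigraph is a bounded semialgebraic function of $\tau$, so it has a limit.

(ii) Hypothesis (A4) holds if $\varphi$ depends only on $x(a)$ and $M$ has full rank: take directions with $v=0$ and $\xi=0$. For equality control constraints see Section 4.

(iii) If a jump as in (A2) is left out of $\Theta$, then letting $t$ tend to it from both sides in (3.3) gives $\kappa_W\le0$. This is why the $L^2$ order has to be replaced by $\mathcal G$.

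The proof rests on four lemmas, which are proved in Appendix A. The first describes $E$ near a switching point.

**Lemma 3.5.** *Let $0<\omega<\kappa_W$ and $\theta\in\Theta$. There is a function $Z$ with $Z(u_\theta^\pm)=0$ and $Z(w)\ge\omega|w-u_\theta^\pm|^2$ for $w\in U(\theta)$ near $u_\theta^\pm$, such that*

$$E(t,w)-\tfrac12[H_x]_\theta[f]_\theta\,\mu(t)=Z(w)+D_\theta d(t)+\beta_\theta\operatorname{sgn}(t-\theta)\mu(t)+o(d(t))$$

*as $t\to\theta$ outside a null set and $w-\check u(t)\to0$.*

The second lemma shows that the graininess term on the left also arises from the dynamics.

**Lemma 3.6.** *Let $h$ be a direction and $0<\tau_k\to0$. Let $A_{\theta,k}$ shrink, with $|A_k|=O(\tau_k)$ and $\xi(A_{\theta,k})/\tau_k\to\xi_\theta$. Let $z_k$ be processes such that*

$$\frac{x_k(a)-\hat x(a)}{\tau_k}\to\eta_0,\qquad\sup_{A_k}|u_k-\check u|\to0,\qquad \frac{u_k-\hat u}{\tau_k}\mathbf 1_{A_k^c}\to v\ \text{ weakly in }L^1.$$

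*Then $\ell(z_k)=O(\tau_k)$, $\varphi(z_k)/\tau_k\to\mathcal Mh$, and*

$$\mathcal L(z_k)=\tau_k^2Q(h)+\int_a^bE(t,u_k)\,\Delta t-\tfrac12\sum_\theta[H_x]_\theta[f]_\theta\int_{A_{\theta,k}}\mu\,\Delta t+o(\tau_k^2).$$

The last two lemmas realize a direction by processes and restore feasibility.

**Lemma 3.7.** *Assume* (A3). *Let $h,\tau_k,A_{\theta,k}$ be as in Lemma 3.6, and let $y\in L^1$ satisfy $y(t)\ge e(t,v(t))$ a.e. For large $k$ there are processes $z_k$ as in Lemma 3.6 with $u_k=\check u$ on $A_k$ and*

$$\begin{aligned}
\mathcal G(z_k)&=\tau_k^2\big(|\eta_0|^2+\|v\|_2^2+o(1)\big)+\sum_\theta\pi(A_{\theta,k}),\\
\int_{A_k^c}E(t,u_k)\,\Delta t&\le\tau_k^2\Big(\int_a^by\,\Delta t+o(1)\Big).
\end{aligned}$$

*Moreover, $x_k(a)=\hat x(a)+\tau_k\eta_0$, and $u_k(t)=\hat u(t)$ if $t\notin A_k$, $v(t)=0$, and $y(t)=0$.*

**Lemma 3.8.** *Assume* (A3) *and* (A4). *Let $0<\tau_k\to0$, and let $z_k$ be processes with*

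$$\mathcal G(z_k)=O(\tau_k^2),\qquad\varphi(z_k)=o(\tau_k),\qquad\int_{\mathbb T_d}E(t,u_k)\,\Delta t\ge-C\tau_k^2.$$

*Then for large $k$ there are feasible $\tilde z_k$ with*

$$\mathcal G(\tilde z_k)=\mathcal G(z_k)+o(\tau_k^2),\qquad J(\tilde z_k)-J(\hat z)\le\mathcal L(z_k)+o(\tau_k^2).$$

*Proof of Theorem 3.3.* For (i), take real numbers $\alpha<\alpha'<\min\{\kappa_W,\kappa_F,\kappa_\Omega\}$ and $\omega$ with $\max\{\alpha',0\}<\omega<\kappa_W$. Suppose that there are feasible $z_k$ with $\|x_k-\hat x\|_\infty\to0$ and

$$\mathcal L(z_k)=J(z_k)-J(\hat z)<\alpha\tau_k^2,\qquad\tau_k^2:=\mathcal G(z_k).\tag{3.5}$$

Then $\tau_k>0$. The sequence $\tau_k$ is bounded, so we may assume that it converges. We pass to further subsequences without relabeling.

*Step 1: the case $\lim\tau_k>0$.* By a diagonal argument, $u_k(t)\to\bar u(t)\in U(t)$ for every $t\in\mathbb T_s$. Since $x_k^\sigma-x_k=\mu f(t,x_k,u_k)$ there, we get $\delta f(t,\bar u(t))=0$. Dominated convergence and $\alpha'<\kappa_F$ give

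$$\lim_k\int_{\mathbb T_s}(E-\alpha'G)(t,u_k)\,\Delta t\ge0.$$

On $\mathbb T_d$ the integrand is nonnegative by (3.3). Thus (2.6) yields $\mathcal L(z_k)\ge\alpha'\tau_k^2-o(1)$, contrary to (3.5).

*Step 2: decomposition when $\tau_k\to0$.* Put

$$\begin{aligned}
A_{\theta,k}&:=\{t\in I_\theta:\ |u_k(t)-\check u(t)|^2+d(t)\le\tau_k^{1/2}\},\\
P_k&:=\{t:\ G(t,u_k(t))=|u_k(t)-\hat u(t)|^2\}.
\end{aligned}$$

The sets $A_{\theta,k}$ shrink. For large $k$ they do not meet $P_k$, and $G(t,u_k)=|u_k-\check u|^2+d$ on them. Hence $\pi(A_{\theta,k})\le\tau_k^2$. By (2.4), $|A_k|=O(\tau_k)$, and we may assume that the limit (3.2) exists.

On the remaining set $N_k:=(A_k\cup P_k)^c$ we have $G(t,u_k)>\tau_k^{1/2}$, so $|N_k|\le\tau_k^{3/2}$. By (3.3) and (2.1),

$$\int_{N_k}|u_k-\hat u|\,\Delta t=o(\tau_k),\qquad\int_{N_k}(E-\alpha'G)(t,u_k)\,\Delta t\ge-C|N_k|^2\ge-C\tau_k^3.$$

Let

$$v_k:=\tau_k^{-1}(u_k-\hat u)\mathbf 1_{P_k},\qquad g_k(t):=e_{\tau_k}(t,v_k(t))-\alpha'|v_k(t)|^2.$$

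Since $\|v_k\|_2\le1$, we may assume that $v_k\to v$ weakly in $L^2$ and that $(x_k(a)-\hat x(a))/\tau_k\to\eta_0$. Lemma 3.6 applies to $h=(\eta_0,v,\xi)$ and gives $\mathcal Mh=0$.

Subtract $\alpha'\mathcal G(z_k)$ from the expansion in Lemma 3.6. On $A_k$ use Lemma 3.5 together with $Z(u_k)\ge\alpha'|u_k-\check u|^2$. By (3.5),

$$\alpha-\alpha'\ge Q(h)+\int_a^bg_k\,\Delta t+c_0+o(1),\tag{3.6}$$

where

$$c_0:=\sum_\theta\big((D_\theta-\alpha')\pi_\theta+\beta_\theta\nu_\theta\big)-\alpha'|\eta_0|^2.$$

*Step 3: passage to critical variations.* By (3.3), $g_k\ge-C\mu|v_k|^2$. By (2.1), $\int_A\mu|v_k|^2\Delta t\le|A|$ for every measurable $A$. The negative parts of $g_k$ are therefore uniformly integrable. In view of (3.6), we may assume that $\int g_k$ and $\int|v_k|^2$ converge.

Choose a dense sequence $(\phi_i)$ in $L^2$ whose first $n$ members represent the linear dependence of $\eta(b)$ on $v$. For $j\ge n$, apply Proposition 2.2 to

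$$F_k:=\big(g_k,\ |v_k|^2,\ v_k,\ \pm\phi_1^Tv_k,\dots,\pm\phi_j^Tv_k\big).$$

The components which are linear in $v_k$ are uniformly integrable by the Cauchy–Schwarz inequality. The cluster point property and the definition of $e$ yield $v^j\in L^2$ and $g^j\in L^1$ with

$$\begin{gathered}
e(t,v^j)-\alpha'|v^j|^2\le g^j,\qquad\int g^j\le\lim_k\int g_k,\\
\|v^j\|_2\le1,\qquad\int\phi_i^Tv^j=\int\phi_i^Tv\quad(i\le j).
\end{gathered}$$

Thus $h^j:=(\eta_0,v^j,\xi)$ is admissible and $\mathcal Mh^j=\mathcal Mh=0$. Since $\alpha'<\kappa_\Omega$,

$$Q(h^j)+\lim_k\int g_k+c_0\ge0.$$

As $j\to\infty$ we have $v^j\to v$ weakly, so $Q(h^j)\to Q(h)$. This contradicts (3.6). Hence $\kappa\ge\alpha$, and (i) follows with the help of (2.5) and (2.6).

*Step 4: $\kappa\le\kappa_F$.* Let $t\in\mathbb T_s$ and $w\in U(t)$ satisfy $\delta f(t,w)=0$. Replacing $\hat u(t)$ by $w$ leaves the state unchanged. It changes $J$ by $\mu(t)E(t,w)$ and $\mathcal G$ by $\mu(t)G(t,w)$. The inequality follows.

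*Step 5: $\kappa\le\kappa_W$ under* (A3) *and* (A4). Suppose that $\kappa_W<\omega<\alpha<\kappa$. We construct processes $z_k$ with $x_k(a)=\hat x(a)$.

Assume first that the condition "$E(t,\cdot)\ge\omega G(t,\cdot)$ on $U(t)$" fails on a subset of $\mathbb T_d$ of positive measure. Then there are a measurable selection $u$ of $U$ and $\epsilon>0$ such that $E(t,u)<\omega G(t,u)$ and $G(t,u)\ge\epsilon$ on such a subset. Let $u_k:=u$ on parts of it whose measures are positive and tend to zero, and $u_k:=\hat u$ elsewhere. With $\tau_k^2:=\mathcal G(z_k)$, both $\ell(z_k)$ and $\int|E(t,u_k)|$ are $O(\tau_k^2)$.

Otherwise, since $\omega>\kappa_W$, for every $k$ there are $t_k\in\mathbb T_s$ and $w_k\in U(t_k)$ with

$$\mu(t_k)E(t_k,w_k)<\omega\,\mu(t_k)G(t_k,w_k)-k\ell_k^2,\qquad\ell_k:=\mu(t_k)|w_k-\hat u(t_k)|>0.$$

Because $|E|+G\le C|w-\hat u|$, we get $k\ell_k^2\le C\ell_k$, and so $\ell_k\le C/k$. Replace $\hat u(t_k)$ by $w_k$ and put $\tau_k^2:=\mathcal G(z_k)+k\ell_k^2$.

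In both cases $\tau_k\to0$, $\ell(z_k)=o(\tau_k)$, and

$$\int_a^bE(t,u_k)\,\Delta t\le\alpha\,\mathcal G(z_k)-\min\{\alpha-\omega,1\}\,\tau_k^2.$$

Lemma 2.1 gives $\varphi(z_k)=o(\tau_k)$ and $\mathcal L(z_k)=\int E(t,u_k)+o(\tau_k^2)$. Lemma 3.8 then yields feasible $\tilde z_k$ with $J(\tilde z_k)-J(\hat z)<\alpha\mathcal G(\tilde z_k)$ for large $k$. Their states converge uniformly to $\hat x$. This contradicts $\alpha<\kappa$.

*Step 6: $\kappa\le\kappa_\Omega$ under* (A3), (A4), *and $\kappa_W>0$.* Let $\alpha<\kappa$, and let $(h,\pi,\nu)$ be a critical variation with $\tau_k$ and $A_{\theta,k}$ as in (3.2). By (3.3), $e(t,v)\ge-C|v|^2$, so $y:=e(\cdot,v)$ is integrable. Take $z_k$ from Lemma 3.7. Lemmas 3.5–3.7 give $\varphi(z_k)=o(\tau_k)$ and

$$\mathcal L(z_k)\le\tau_k^2\big(\Omega(h,\pi,\nu)+o(1)\big),\qquad\frac{\mathcal G(z_k)}{\tau_k^2}\to|\eta_0|^2+\|v\|_2^2+\sum_\theta\pi_\theta.$$

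Since $E\ge0$ on $\mathbb T_d$, Lemma 3.8 applies. Inserting $\tilde z_k$ into the growth inequality and letting $k\to\infty$, we obtain $\Omega(h,\pi,\nu)\ge\alpha(|\eta_0|^2+\|v\|_2^2+\sum_\theta\pi_\theta)$.

Steps 4–6 and part (i) prove (ii). ∎

## 4. Applications to special time scales and constraints

We first eliminate the switching cone when the limits $\chi_\theta^\pm:=\lim_{t\to\theta^\pm}\mu(t)/d(t)$ exist. Both limits vanish exactly when $\mu(t)=o(|t-\theta|)$. On the quantum time scale

$$\mathbb T_q:=\{0\}\cup\{\pm q^j:j\ge0\},\qquad0<q<1,$$

we have $\mu=\chi d$ with $\theta=0$ and $\chi:=2(1-q)/(1+q)$.

Put $D_\theta^\pm:=D_\theta\pm\beta_\theta\chi_\theta^\pm$, $\xi_\theta^\pm:=\max\{\pm\xi_\theta,0\}$, and

$$\Omega_0(h):=Q(h)+\int_a^be(t,v)\,\Delta t+\tfrac12\sum_\theta\big\{D_\theta^+(\xi_\theta^+)^2+D_\theta^-(\xi_\theta^-)^2\big\}.$$

Consider the following condition.

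**(O)** All $D_\theta^\pm$ are positive, and there is $\alpha>0$ such that $\Omega_0(h)\ge\alpha(|\eta_0|^2+\|v\|_2^2+|\xi|^2)$ for all admissible $h$ with $\mathcal Mh=0$.

When $\chi_\theta^\pm=0$, the jump term in $\Omega_0$ is the continuous time term $\frac12D_\theta\xi_\theta^2$.

**Proposition 4.1.** *Let $\kappa_W>0$ and let the limits $\chi_\theta^\pm$ exist. Then* (O) *implies $\kappa_\Omega>0$. The converse holds if all $\chi_\theta^\pm$ vanish. It also holds if $\Theta=\{\theta\}$ and $D_\theta^\pm>0$.*

*Proof.* Split the sets in (3.2) into their right and left parts and pass to a subsequence. This gives

$$\pi_\theta=\pi_\theta^++\pi_\theta^-,\qquad\nu_\theta=\chi_\theta^+\pi_\theta^+-\chi_\theta^-\pi_\theta^-,$$

with $\pi_\theta^\pm\ge\frac12(\xi_\theta^\pm)^2$ by (2.4). Hence

$$\Omega(h,\pi,\nu)-\Omega_0(h)=\sum_{\theta,\pm}D_\theta^\pm\big(\pi_\theta^\pm-\tfrac12(\xi_\theta^\pm)^2\big).$$

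Under (O), $\kappa_\Omega$ is therefore at least the minimum of $\alpha$ and the numbers $D_\theta^\pm$.

Suppose that all $\chi_\theta^\pm$ vanish. For $s^\pm\ge0$ let $A:=I_\theta\cap[\theta-\tau s^-,\theta+\tau s^+)$. Then $\tilde A$ differs from this real interval by a set of length $o(\tau)$. These sets realize

$$\xi_\theta=s^+-s^-,\qquad\pi_\theta=\tfrac12\big((s^+)^2+(s^-)^2\big),\qquad\nu_\theta=0.$$

Thus $\mathcal S$ contains every $(\xi,\pi,0)$ with $\pi_\theta\ge\frac12\xi_\theta^2$. If $\kappa_\Omega>0$, the choice $h=0$ gives $D_\theta>0$, and the choice $\pi_\theta=\frac12\xi_\theta^2$ gives the coercivity of $\Omega_0$.

Finally let $\Theta=\{\theta\}$. For $\xi\ne0$ choose $t_k\to\theta$ in $\mathbb T$ with $\tau_k:=(t_k-\theta)/\xi>0$, and take $A_{\theta,k}:=(\theta,t_k)_{\mathbb T}$ or $[t_k,\theta)_{\mathbb T}$. For $\xi=0$ take empty sets. In each case $\pi=\frac12\xi^2$ and $\Omega=\Omega_0$. ∎

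The next example shows that neither $\beta_\theta$ nor the graininess term in (3.3) can be omitted.

**Example 4.2.** Let $0\in(a,b)$ be a dense point of $\mathbb T$ and let $\lambda\in\mathbb R$. Consider

$$\text{minimize}\quad-\tfrac\lambda2x(b)^2+\int_a^b(t+\lambda x)\,u\,\Delta t,\qquad x^\Delta=u\in\{0,1\},\quad x(a)=a.$$

Take $\hat u:=\mathbf 1_{\{t<0\}}$, $\hat x(t):=\min\{t,0\}$, $\hat p:=-\lambda\hat x$, $\Theta:=\{0\}$, and $I_0:=[a,b)_{\mathbb T}\setminus\{0\}$. Then (A1)–(A4) hold, and

$$E(t,\check u(t))=\begin{cases}t,&t>0,\\ |t|+\lambda\mu(t),&t<0,\end{cases}\qquad D=1,\qquad\beta=-\frac{1+\lambda}2.$$

Thus $\kappa_W\ge1$ and $\kappa_F=\infty$. Critical variations have $\eta_0=0$, $v=0$, and $Q(h)=0$, so $\Omega=\pi+\beta\nu$. The continuous time form would be $\frac12\xi^2$, which is coercive for every $\lambda$. On the other hand, the identity $(x^2)^\Delta=2xu+\mu u$ gives

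$$J(z)-J(\hat z)=\pi(A)+\beta\nu(A),\qquad A:=\{t\in I_0:u(t)\ne\hat u(t)\}.$$

Suppose that $\mu(t)$ is not $o(|t|)$. Then $\mu(t_k)\ge\epsilon\,d(t_k)$ for some $\epsilon>0$ and some $t_k\to0$ of constant sign. Choose $\lambda$ with $\beta\operatorname{sgn}t_k<-1/\epsilon$. The sets $A=\{t_k\}$ show that $\hat z$ is not a strong local minimum. Hence the continuous time jump term gives a false criterion at every such point.

On $\mathbb T_q$ we obtain $\kappa=\kappa_\Omega=1-\chi|\beta|$. Quadratic growth therefore holds exactly for

$$-\frac2{1-q}<\lambda<\frac{2q}{1-q}.$$

For $-2/(1-q)<\lambda<-1/(1-q)$ it holds although the Weierstrass inequality $E\ge0$ fails at every $t<0$. For $\lambda>2q/(1-q)$ there is no strong local minimum at $\hat z$, although (3.3) holds with $C=0$ and some $\alpha>0$.

We now turn to the setting of [19]. Let $\hat u$ be piecewise rd-continuous and

$$U(t):=\{w:\ \psi(t,w)=0,\ |w-\hat u(t)|\le R\}.$$

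We assume the following.

**(E)** The maps $K,\varphi$ are $C^2$ near $(\hat x(a),\hat x(b))$, and $f,L,\psi$ are twice differentiable in $(x,u)$ in a tube about $\hat z$. The latter maps and their first two derivatives are rd-continuous in $t$, and continuous at $\hat z$ uniformly in $t$. For $N(t):=\psi_u(t,\hat u(t))$, the inverse $(NN^T)^{-1}$ exists and is bounded. Besides (2.2), we have $\hat H_u+\hat\lambda^TN=0$ with a piecewise rd-continuous $\hat\lambda$.

Then (A1) holds for small $R$. Put $S:=\hat H_{uu}+\hat\lambda^T\hat\psi_{uu}$. Uniformly in $t$, for $\hat u(t)+v\in U(t)$ and $v\to0$,

$$E(t,\hat u(t)+v)=\tfrac12v^TS(t)v+o(|v|^2),\qquad\operatorname{dist}(v,\operatorname{Ker}N(t))=O(|v|^2).\tag{4.1}$$

Near $\hat u(t)$, the set $U(t)$ is a manifold flattened by a $C^{1,1}$ chart $\Xi$. Hence (A3) holds, with $e(t,v)=\frac12v^TS(t)v$ on $\operatorname{Ker}N(t)$ and $e(t,v)=+\infty$ elsewhere. For $\Theta=\emptyset$, the functional $\Omega$ is thus the second variation $J''$ of [19].

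Every $v\in\operatorname{Ker}N(t)$ slides, by means of $\Psi(s,w):=\Xi^{-1}(\Xi(w)+s\,\Xi'(\hat u(t))v)$. The correcting directions with $\xi=0$ therefore form a dense subspace of

$$\mathcal X:=\{(\eta_0,v)\in\mathbb R^n\times L^2:\ Nv=0\}.$$

The $M$-controllability assumed in [19] gives $\mathcal M\mathcal X=\mathbb R^r$, and hence implies (A4). The following consequence of Theorem 3.3(i) does not need it.

**Corollary 4.3.** *Assume* (E), *and write $\|(\eta,v)\|^2:=|\partial\eta|^2+\|\eta\|_2^2+\|v\|_2^2$. Suppose that, for some $\alpha>0$, we have $J''(h)\ge\frac\alpha2\|(\eta,v)\|^2$ for all $h\in\mathcal X$ with $v$ piecewise rd-continuous and $\mathcal Mh=0$. Then for every $\alpha'\in(0,\alpha/2)$,*

$$J(z)-J(\hat z)\ge\alpha'\|(x-\hat x,u-\hat u)\|^2$$

*for all feasible $z$ sufficiently close to $\hat z$ in the uniform norm.*

*Proof.* Take $\Theta=\emptyset$. Projecting continuous functions onto $\operatorname{Ker}N(t)$ shows that the piecewise rd-continuous directions are dense in $\mathcal X$. A dense subspace meets a closed subspace of finite codimension densely. The coercivity therefore extends to $\mathcal X_0:=\mathcal X\cap\operatorname{Ker}\mathcal M$.

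Fix $\omega\in(\alpha',\alpha/2)$. There is $\epsilon>0$ such that $\frac12v^TS(t)v\ge\omega|v|^2$ on $\operatorname{Ker}N(t)$ for a.e. $t$ with $\mu(t)\le\epsilon$. Otherwise there are unit vectors $(0,v_k)\in\mathcal X$, supported on sets of measure tending to zero, with $\frac12\int v_k^TSv_k\le\omega$. They converge weakly to zero, so their $Q$-values and their distances to $\mathcal X_0$ tend to zero. This contradicts the coercivity. By (4.1) and the boundedness of $S$, we conclude that $\kappa_W>\alpha'$ for small $R$.

Only finitely many $t$ satisfy $\mu(t)>\epsilon$. At such a point, let $w_k\to\hat u(t)$ in $U(t)\setminus\{\hat u(t)\}$ with $\delta f(t,w_k)=0$. Any limit $v$ of $(w_k-\hat u(t))/|w_k-\hat u(t)|$ satisfies $N(t)v=0$ and $\mathcal B(t)v=0$. Hence $(0,v\mathbf 1_{\{t\}})\in\mathcal X_0$, and $\frac12v^TS(t)v\ge\alpha/2$. Together with (4.1) and the preceding paragraph, this gives $\kappa_F>\alpha'$ for small $R$.

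Subtract $\alpha'|x(b)-\hat x(b)|^2$ from $K$ and $\alpha'|x-\hat x(t)|^2$ from $L$. This preserves (2.2) and $E$, and the new problem has $\kappa_\Omega\ge\alpha/2$. Theorem 3.3(i) gives $\kappa>\alpha'$ for the new problem, which is the assertion. ∎

## 5. Conclusions

Under (A1) and (A2), and for a given normal multiplier, the positivity of $\kappa_W$, $\kappa_F$, and $\kappa_\Omega$ implies strong local optimality on every compact time scale. Under (A3) and (A4), it characterizes growth of order $\mathcal G$, and the least of the three numbers is then the best constant. The time scale enters through the relaxation in (3.3), the fibre constant, and the switching cone.

We have not treated mixed constraints, several multipliers, or control sets which vary near a switching point. The continuous time theory in [14, 15] allows these features under a linear independence condition, and in those respects it is not contained in Theorem 3.3.

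## A. Proofs of auxiliary lemmas

*Proof of Lemma 3.5.* We drop the index $\theta$ and put

$$Z(w):=H(\theta,\hat x(\theta),w,\hat p(\theta))-H^+.$$

Let $t\to\theta^\pm$ in (3.3) with $\alpha=\omega$. This is possible because all one-sided neighborhoods of $\theta$ have positive measure. For $w\in U(\theta)$ near $u^+$ or $u^-$, and for both signs, we get

$$Z(w)-Z(u^\pm)\ge\omega\min\{|w-u^+|^2,|w-u^-|^2\}.$$

Hence $Z(u^-)=Z(u^+)=0$, and $Z$ has the stated growth.

From now on $\pm$ is the sign of $t-\theta$. The state and adjoint equations give

$$\hat x(t)=\hat x(\theta)+f^\pm(t-\theta)+o(d),\qquad\hat p^\sigma(t)=\hat p(\theta)-(H_x^\pm)^T(\sigma(t)-\theta)+o(d).$$

For $\iota\in\{+,-\}$, $t\to\theta$, and $w\to u^\iota$, Taylor's formula yields

$$H(t,\hat x(t),w,\hat p^\sigma(t))=H^++Z(w)+(H_t^\iota+H_x^\iota f^\pm)(t-\theta)-H_x^\pm f^\iota(\sigma(t)-\theta)+o(d).\tag{A.1}$$

Applying (A.1) to $u^\pm$ and to $\hat u(t)$ gives $E(t,u^\pm)=-Z(\hat u(t))+o(d)$. By (3.3),
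$$E(t,u^\pm)\ge-C\mu(t)|u^\pm-\hat u(t)|^2=o(d).$$
Since $Z(\hat u(t))\ge0$, it follows that $Z(\hat u(t))=o(d)$.

For $w\to u^\mp$, formula (A.1) now gives

$$E(t,w)=Z(w)\mp\big\{([H_t]+[H_x]f^\pm)(t-\theta)-H_x^\pm[f](\sigma(t)-\theta)\big\}+o(d).$$

Substitute $t-\theta=\pm d-\frac12\mu$ and $\sigma(t)-\theta=\pm d+\frac12\mu$. The assertion follows from the identities

$$[H_t]+[H_x]f^\pm-H_x^\pm[f]=-D,\qquad[H_t]+[H_x]f^\pm+H_x^\pm[f]=2\beta\pm[H_x][f].\qquad∎$$

*Proof of Lemma 3.6.* Put $v_k:=\tau_k^{-1}(u_k-\hat u)\mathbf 1_{A_k^c}$. Since this sequence converges weakly in $L^1$, it is bounded in $L^1$ and uniformly integrable. Thus $\ell(z_k)=O(\tau_k)$, and $u_k\to\hat u$ in measure. The functions

$$\tau_k^{-1}\delta f(t,u_k)\mathbf 1_{A_k^c}-\mathcal Bv_k,\qquad\tau_k^{-1}E_x^T(t,u_k)\mathbf 1_{A_k^c}-\hat H_{xu}v_k$$

are bounded by $|v_k|$ times a bounded factor which tends to zero in measure. Hence they tend to zero in $L^1$. Uniformly on $A_{\theta,k}$, hypothesis (A2) gives

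$$\delta f(t,u_k)=-\operatorname{sgn}(t-\theta)[f]_\theta+o(1),\qquad E_x(t,u_k)=-\operatorname{sgn}(t-\theta)[H_x]_\theta+o(1).$$

Let $\eta_k:=\zeta_k/\tau_k$, where $\zeta_k$ corresponds to $z_k$, and let $\xi_{\theta,k}(t):=\tau_k^{-1}\xi(A_{\theta,k}\cap[a,t))$. These functions are uniformly bounded, and uniformly in $t$,

$$\eta_k(t)=\eta_0+\int_a^t(\mathcal A\eta_k+\mathcal Bv_k)\,\Delta s-\sum_\theta\xi_{\theta,k}(t)[f]_\theta+o(1).$$

The integral terms are equicontinuous, and $\xi_{\theta,k}(t)\to\xi_\theta\mathbf 1_{\{t>\theta\}}$ uniformly outside every neighborhood of $\theta$. By the Arzelà–Ascoli theorem and uniqueness in (3.1), the integral terms converge uniformly to the one in (3.1). Hence $\eta_k\to\eta$ boundedly on $\mathbb T\setminus\Theta$, and

$$\eta_k(t)=\eta(\theta)-\xi_{\theta,k}(t)[f]_\theta+o(1)\quad\text{uniformly on }A_{\theta,k}.$$

By (2.7), $\varphi(z_k)/\tau_k\to\mathcal Mh$.

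The endpoint term and the $\hat H_{xx}$ term of $\mathcal Q(z_k)/\tau_k^2$ converge to the corresponding terms of $Q(h)$. Egorov's theorem and uniform integrability give

$$\tau_k^{-2}\int_{A_k^c}E_x(t,u_k)\zeta_k\,\Delta t\to\int_a^b\eta^T\hat H_{xu}v\,\Delta t.$$

Finally, $\xi_{\theta,k}^\Delta=\tau_k^{-1}\operatorname{sgn}(t-\theta)\mathbf 1_{A_{\theta,k}}$. The product rule $(g^2)^\Delta=2gg^\Delta+\mu(g^\Delta)^2$ therefore yields

$$\begin{aligned}
\tau_k^{-2}\int_{A_{\theta,k}}E_x(t,u_k)\zeta_k\,\Delta t
&=-[H_x]_\theta\int_a^b\xi_{\theta,k}^\Delta\big(\eta(\theta)-\xi_{\theta,k}[f]_\theta\big)\Delta t+o(1)\\
&=-\xi_\theta[H_x]_\theta\,\eta(\theta)+\tfrac12[H_x]_\theta[f]_\theta\Big(\xi_\theta^2-\tau_k^{-2}\int_{A_{\theta,k}}\mu\,\Delta t\Big)+o(1).
\end{aligned}$$

Inserting these expressions into (2.7) completes the proof. ∎

*Proof of Lemma 3.7.* By measurable selection [17, Thm. 14.37], there is a control $u_\tau$ which minimizes, at each $t$, the Carathéodory function

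$$w\mapsto|\tau^{-1}(w-\hat u(t))-v(t)|^2+\max\{\tau^{-2}E(t,w)-y(t),0\}$$

over the compact set $U(t)$. By (A3), the minimum tends to zero a.e. as $\tau\downarrow0$. The choice $w=\hat u(t)$ shows that it is at most $|v(t)|^2+|y(t)|$.

Hence $v_\tau:=(u_\tau-\hat u)/\tau$ tends to $v$ a.e. and in $L^2$, and $|v_\tau|^2$ has an integrable majorant. Also, the positive part of $\tau^{-2}E(t,u_\tau)-y$ tends to zero in $L^1$. Furthermore, $\tau^{-2}G(t,u_\tau)\le|v_\tau|^2$. For a.e. $t$ equality holds for small $\tau$, because $d(t)>0$. Thus $\tau^{-2}G(t,u_\tau)\to|v|^2$ in $L^1$.

Put $x_k(a):=\hat x(a)+\tau_k\eta_0$, with $u_k:=\check u$ on $A_k$ and $u_k:=u_{\tau_k}$ elsewhere. We have $|A_k|\to0$, and $G(t,\check u)=d$ on $A_k$ for large $k$. The stated estimates follow. If $v(t)=0$ and $y(t)=0$, the unique minimizer above is $\hat u(t)$. ∎

*Proof of Lemma 3.8.* Define

$$\epsilon_k:=\big(|\varphi(z_k)|/\tau_k+\tau_k\big)^{1/2},\qquad\delta_k:=\epsilon_k\tau_k,\qquad\vartheta_k:=\tau_k\epsilon_k^{-1/2}.$$

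Then $\vartheta_k\le\tau_k^{3/4}\to0$ and

$$|\varphi(z_k)|+\tau_k^2=o(\delta_k),\quad\delta_k=o(\tau_k),\quad\tau_k=o(\vartheta_k),\quad\delta_k\vartheta_k=o(\tau_k^2).\tag{A.2}$$

There are a matrix $\Pi_0$ and a bounded matrix function $\Pi$ such that $M\partial\zeta=\Pi_0\zeta(a)+\int\Pi g\,\Delta t$ whenever $\zeta^\Delta=\mathcal A\zeta+g$ with $g\in L^1$. Write $h^j=(\eta_0^j,v^j,\xi^j)$ for the directions in (A4), and put $Bs:=\sum_js_j\mathcal Mh^j$. For $s$ in

$$\Sigma_k:=\{s\in\mathbb R_+^{j_0}:|s|\le\delta_k\}$$

we construct a process $z_k^s$ with $x_k^s(a):=x_k(a)+\sum_js_j\eta_0^j$. All estimates below are uniform in $s$.

*Step 1: right-dense points.* Apply Lemma 3.7 at the scale $\vartheta_k$ to the direction $\bar h^j:=(0,v^j\mathbf 1_{\mathbb T_d},\xi^j)$, with $y:=\max\{e(\cdot,v^j),0\}\mathbf 1_{\mathbb T_d}$. For $A_{\theta,k}$ take the right-dense points strictly between $\theta$ and $\theta+\vartheta_k\xi_\theta^j$. The density condition gives $\xi(A_{\theta,k})/\vartheta_k\to\xi_\theta^j$.

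We obtain controls $w_k^j$ which equal $\hat u$ on $\mathbb T_s$. Lemmas 3.6 and 3.7, formula (2.7), and the bound $E(t,\check u)\le Cd$ show that

$$\begin{gathered}
\int G(t,w_k^j)\le C\vartheta_k^2,\qquad\int E(t,w_k^j)\le C\vartheta_k^2,\\
\|w_k^j-\hat u\|_1\le C\vartheta_k,\qquad\vartheta_k^{-1}\int\Pi\,\delta f(t,w_k^j)\to\mathcal M\bar h^j.
\end{gathered}$$

Take a chain $Y_k(\lambda)$ from Proposition 2.3 for the following finite list of functions: the constant $1$, the functions $|w_k^j-u_k|$, and the differences $g(t,w_k^j)-g(t,u_k)$ for $g=G$, $E$, $\Pi\,\delta f$. On

$$Y_k\Big(\frac{j-1}{j_0}+\frac{s_j}{\vartheta_k}\Big)\setminus Y_k\Big(\frac{j-1}{j_0}\Big)$$

put $u_k^s:=w_k^j$. For large $k$ these sets are disjoint. On the rest of $\mathbb T_d$ put $u_k^s:=u_k$.

The $j$-th set carries the fraction $s_j/\vartheta_k$ of each listed integral. By the hypotheses on $z_k$, (2.5), and (A.2), passing from $u_k$ to $u_k^s$ on $\mathbb T_d$ has these effects:

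- the control changes by $O(\delta_k)$ in $L^1$;
- $\int G$ changes by $O(\delta_k\vartheta_k)$;
- $\int E$ increases by at most $C\delta_k\vartheta_k$;
- $\int\Pi\,\delta f$ changes by $\sum_js_j\mathcal M\bar h^j+o(\delta_k)$.

*Step 2: right-scattered points.* Only finitely many $t\in\mathbb T_s$ have some $v^j(t)\ne0$. At these points $u_k(t)-\hat u(t)=O(\tau_k)$ by (2.5). Apply the sliding maps of $v^1(t),\dots,v^{j_0}(t)$ successively to $u_k(t)$, with parameters $s_1,\dots,s_{j_0}$. By (3.4), the result satisfies

$$u_k^s(t)=u_k(t)+\sum_js_jv^j(t)+O(\delta_k\tau_k).$$

At the other points of $\mathbb T_s$ keep $u_k$.

Since $e(t,v^j(t))<\infty$, we have $\hat H_u(t)v^j(t)\le0$. Hence $E$ increases by at most $C\delta_k\tau_k$ at each modified point. There $G$ changes by $O(\delta_k\tau_k)$, and $\delta f$ changes by $\mathcal B(t)\sum_js_jv^j(t)+O(\delta_k\tau_k)$.

*Step 3: feasibility.* We have $\mathcal Mh^j=\mathcal M\bar h^j+\Pi_0\eta_0^j+\int_{\mathbb T_s}\Pi\mathcal Bv^j\,\Delta t$. Steps 1 and 2, together with (2.7), (2.8), and (A.2), therefore give

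$$\mathcal G(z_k^s)=\mathcal G(z_k)+o(\tau_k^2),\qquad\mathcal L(z_k^s)\le\mathcal L(z_k)+o(\tau_k^2),\qquad\varphi(z_k^s)=Bs+o(\delta_k).$$

The controls are uniformly within distance $R$ of $\hat u$, and $|Y_k(\lambda)|$ is linear in $\lambda$. Hence $s\mapsto u_k^s$ is continuous into $L^1$, and $s\mapsto\varphi(z_k^s)$ is continuous.

By (A4), there are $s^{i,\pm}\in\mathbb R_+^{j_0}$ such that $\pm Bs^{i,\pm}$ is the $i$-th unit vector of $\mathbb R^r$. The map

$$T(c):=\sum_{i=1}^r\big(\max\{c_i,0\}\,s^{i,+}+\max\{-c_i,0\}\,s^{i,-}\big)$$

is continuous and satisfies $T(c)\in\mathbb R_+^{j_0}$, $BT(c)=c$, and $|T(c)|\le C|c|$. For large $k$, the map $s\mapsto T(Bs-\varphi(z_k^s))$ thus sends $\Sigma_k$ into itself. By Brouwer's theorem it has a fixed point $s$. Applying $B$ to the fixed point equation gives $\varphi(z_k^s)=0$. The process $\tilde z_k:=z_k^s$ has the required properties. ∎
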